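# ON THE EXISTENCE OF POINTS OF PROTO-DIFFERENTIABILITY IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the efficient frontier map of a finite-dimensional convex parametric vector optimization problem must be proto-differentiable somewhere, and we find all closed convex pointed ordering cones for which it must. Suppose that the dual of every face of the cone has at most countably many faces, and that the upper images are closed. Then, over the interior of the parameter domain, the map is semi-differentiable on an open dense subset of its graph, and its derivative is the efficient frontier of the derivative of the feasible value map. For every other cone, including the Lorentz cones in dimension at least three, we construct a problem with the identity as objective and a compact convex constraint set whose efficient frontier map and efficient solution map are nowhere proto-differentiable.

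*2020 Mathematics Subject Classification*: 90C29, 90C31, 49J53, 52A20.

*Key words and phrases*: Vector optimization, Efficient frontier map, Efficient solution map, Proto-derivative, Faces of cones, Baire category.

## 1. Introduction

Let $\Lambda(u)$ be the set of feasible values of a vector optimization problem with parameter $u$, and let $E(u)=E(\Lambda(u))$ be its efficient frontier. A central formula of sensitivity analysis says that contingent differentiation commutes with minimization:
$$DE(\hat u,\hat y)(\zeta)=E\big(D\Lambda(\hat u,\hat y)(\zeta)\big)\quad\forall\zeta. \tag{1.1}$$
For convex problems, Tanino [20] obtained it at normally efficient points, where every nonzero supporting weight is strictly positive; see also [19]. Lee and Huy [8, Theorem 3.2] showed, under further hypotheses on the data, that $E(\cdot)$ is proto-differentiable at such points in the sense of Rockafellar [17]. Luc, Soleimani-damaneh and Zamani [12] proved semi-differentiability at uniformly efficient values of problems that need not be convex. Second-order results of this kind are given in [2].

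These theorems impose a condition at a given point, and do not say whether any point satisfies it. For example, if the cone is solid, the frontier of a convex problem is a hypersurface near each normally efficient point. So there is no such point when the criteria outnumber the variables by two or more. Global results describe the topology of the frontier [11, 15], or require smooth data and a nondegeneracy assumption [6, 10]. This leads to the following question. *Is the efficient frontier map of a convex problem proto-differentiable at one point at least?*

We answer it for every closed convex pointed ordering cone. Call a cone *of countable type* if the dual of each of its faces has at most countably many faces. For such a cone and any convex problem with closed upper images, $E(\cdot)$ is semi-differentiable and satisfies (1.1) on an open dense subset of its graph over the interior of the parameter domain (Theorem 3.2). For any other cone there is a convex problem for which both proto-differentiability and (1.1) fail everywhere (Theorem 4.1). The same condition decides whether the properly efficient points of every compact convex set, which are dense in its frontier by the theorem of Arrow, Barankin and Blackwell [1], are also generic in it.

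Section 2 contains the definitions and the lemmas on efficient sets. Section 3 treats the efficient frontier map and the efficient solution map for cones of countable type. Section 4 constructs the nowhere proto-differentiable maps and states the resulting characterization.

## 2. Preliminaries

Let $C\ne\{0\}$ be a closed convex pointed cone in $\mathbb R^n$, not necessarily solid. We study the problem
$$(P_u)\qquad \text{Minimize } f(u,x)\quad\text{subject to } x\in\Gamma(u),$$
where $f:\mathbb R^d\times\mathbb R^m\to\mathbb R^n$ and $\Gamma:\mathbb R^d\rightrightarrows\mathbb R^m$. A point $y\in\Omega\subset\mathbb R^n$ is *efficient*, written $y\in E(\Omega)$, if $\Omega\cap(y-C)=\{y\}$. Put
$$\Lambda(u)=f(u,\Gamma(u)),\qquad E(u)=E(\Lambda(u)),\qquad S(u)=\{x\in\Gamma(u): f(u,x)\in E(u)\},$$
$$U=\operatorname{int}\operatorname{dom}\Gamma,\qquad \mathcal E=\{(u,y):u\in U,\ y\in E(u)\}.$$

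**Definition 2.1.** We call $(P_u)$ a *convex problem* if $\operatorname{gph}\Gamma$ is convex, $f$ is $C$-convex in $(u,x)$, and the upper image $\Lambda(u)+C$ is closed for every $u\in U$.

A $C$-convex $f$ is locally Lipschitz, so the last condition holds whenever $\Gamma$ has compact values.

The contingent cone $T_\Delta(y)$ and the adjacent cone $T^b_\Delta(y)$ are the upper and lower Kuratowski–Painlevé limits of $(\Delta-y)/t$ as $t\to0^+$. The set $\Delta$ is *approximable* at $y$ if they coincide. The contingent derivative $D\Phi(u,y)$ of a multifunction $\Phi$ has graph $T_{\operatorname{gph}\Phi}(u,y)$.

**Definition 2.2.** [17]. A multifunction $\Phi$ is *proto-differentiable* at $(u,y)\in\operatorname{gph}\Phi$ if its graph is approximable there. In that case we write $\Phi'_{u,y}$ for $D\Phi(u,y)$. It is *semi-differentiable* at $(u,y)$ if, for every $\zeta$, the sets $(\Phi(u+t\zeta')-y)/t$ converge as $t\to0^+$ and $\zeta'\to\zeta$.

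Semi-differentiability implies proto-differentiability [17].

We shall vary both the space and the cone. For the rest of this section, $X$ is a Euclidean space ordered by a closed convex pointed cone $K$, possibly $\{0\}$, and $A\subset X$ is closed and convex. Let $K^*=\{w:\langle w,c\rangle\ge0\ \forall c\in K\}$. Its interior consists of the $w$ that are positive on $K\setminus\{0\}$. For $z\in A$ put
$$N(z)=\{w\in K^*:\langle w,a-z\rangle\ge0\ \ \forall a\in A\}.$$
The multifunction $N$ has closed graph. The set of *properly efficient* points is
$$E^p(A)=\{z\in A: N(z)\cap\operatorname{int}K^*\neq\emptyset\}.$$

**Definition 2.3.** The cone $K$ is *of countable type* if $G^*$ has at most countably many faces for every face $G$ of $K$, including $G=K$.

Since $G^*=(G^*\cap\operatorname{span}G)+G^\perp$, this property does not depend on the ambient space. It passes to faces. A pointed closed convex cone has countably many faces exactly when it has countably many extreme rays, because each face is the smallest one containing some finite set of extreme rays.

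**Example 2.1.** Polyhedral cones are of countable type. The Lorentz cones in dimension at least three, and the positive semidefinite cones of order at least two, are not.

A solid cone $C\subset\mathbb R^3$ is of countable type exactly when it has countably many extreme rays. Indeed, each extreme ray of $C$ is orthogonal to one or two extreme rays of $C^*$, and conversely.

In $\mathbb R^4$, counting the faces of $C$ alone, or of $C^*$ alone, is not enough. Let $C_0$ be generated by $(0,0,0,1)$ and the vectors $(\cos k,\sin k,1,k)$, $k=1,2,\dots$. It is closed and has countably many faces. The face of $C_0^*$ orthogonal to $(0,0,0,1)$ is a three-dimensional Lorentz cone. Hence neither $C_0$ nor $C_0^*$ is of countable type.

The next two lemmas are known; see [1, 7, 13] for the first and [5] for the second. We include short proofs of the versions that we use.

**Lemma 2.1.**

(i) *If closed convex sets $A_k$ converge to $A$, then $E(A)\subset\liminf E(A_k)$.*

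(ii) *$E^p(A)\subset E(A)\subset\operatorname{cl}E^p(A)$.*

(iii) *If $E^p(A)\ne\emptyset$, then $A\subset E(A)+K$.*

(iv) *$E^p(A)$ is a countable union of closed sets. The set $E(A)$ is a $G_\delta$ set, and hence a Baire space.*

*Proof.* A compact section $A\cap(a-K)$, $a\in A$, contains a point of $E(A)$, namely any minimizer on it of some $w\in\operatorname{int}K^*$.

(i) Let $z\in E(A)$ and $A_k\ni a^k\to z$. The sections $A_k\cap(a^k-K)$ have diameters tending to zero. Otherwise, by convexity, infinitely many of them contain a point at a fixed positive distance from $a^k$, and a limit of these points contradicts the efficiency of $z$. So for large $k$ they contain points of $E(A_k)$, and these tend to $z$.

(ii) The first inclusion and the case $K=\{0\}$ are clear. Otherwise take closed convex pointed cones $K_k$ decreasing to $K$, with $K\setminus\{0\}\subset\operatorname{int}K_k$. For $z\in E(A)$, the sets $A\cap(z-K_k)$ shrink to $z$ as in (i), so they contain $K_k$-efficient points $z^k\to z$ of $A$. Separating $A$ from $z^k-\operatorname{int}K_k$ gives $z^k\in E^p(A)$.

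(iii) Some $w\in\operatorname{int}K^*$ is bounded below on $A$, so all sections are compact.

(iv) The set $\{z:N(z)\cap Q\ne\emptyset\}$ is closed for each compact $Q\subset\operatorname{int}K^*$. Also, $A\setminus E(A)$ is the union of the closed sets $A\cap(A+\{c\in K:1/i\le\|c\|\le i\})$. ∎

**Lemma 2.2.** *A multifunction $\Phi$ with closed graph from a metric space to $X$ is lower semicontinuous outside a meagre set.*

*Proof.* For each closed ball $B$ with rational center and radius, the set $\{z:\Phi(z)\cap B\ne\emptyset\}$ is closed, so its boundary is nowhere dense. Outside these countably many boundaries, $\Phi$ is lower semicontinuous. ∎

The following lemma gives a chart for the efficient set. Its functions $\psi_i$ are those of the $\mathcal U$-Lagrangian construction [9], and the second half of its proof follows the idea of Zajíček [21].

**Lemma 2.3.** *Let $K\neq\{0\}$ and $z^0\in E^p(A)$. Suppose that $N$ is lower semicontinuous at $z^0$ relative to $E(A)$, and put $V=\operatorname{span}N(z^0)$. Then there are a basis $w_1,\dots,w_j$ of $V$ and finite convex functions $\psi_1,\dots,\psi_j$ on a neighborhood of $0$ in $V^\perp$ such that $E(A)$ coincides near $z^0$ with the set of points*
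$$z(s)=z^0+s+v(s),\qquad v(s)\in V,\quad\langle w_i,v(s)\rangle=\psi_i(s)\quad(1\le i\le j). \tag{2.1}$$
*Moreover, there is a compact set $Q\subset\operatorname{int}K^*$ such that*
$$w_1-\partial\psi_1(s)\subset N(z(s))\cap Q\quad\text{for all small } s. \tag{2.2}$$
*In particular, $E(A)$ is approximable at each of its points near $z^0$.*

*Proof.* Assume $z^0=0$. The cone $N_0=\{w:\langle w,a\rangle\ge0\ \forall a\in A\}$ meets $\operatorname{int}K^*$. Hence $V=\operatorname{span}N_0$, and $\operatorname{ri}N_0\cap\operatorname{int}K^*$ is a nonempty open subset of $V$. Choose the basis in this set. For $s\in V^\perp$ define
$$\psi_i(s)=\inf\{\langle w_i,v\rangle: v\in V,\ s+v\in A\}.$$
These functions are convex and nonnegative, and they vanish at $0$. Since $N_0\cap V^\perp=\{0\}$, the projection of $A$ onto $V^\perp$ is a neighborhood of $0$. So the $\psi_i$ are finite near $0$.

As $w_1\in\operatorname{ri}N_0$, there is $\kappa>0$ with $\langle w_1,v\rangle\ge\kappa\|v\|$ whenever $s+v\in A$. Thus the infimum $\psi_1(s)$ is attained at some $\tilde v(s)$, and $\tilde v(s)\to0$ as $s\to0$. For $g\in\partial\psi_1(s)$, the subgradient inequality shows that $s+\tilde v(s)$ minimizes $w_1-g$ on $A$. At $s=0$ this gives $g\in V\cap V^\perp$, so $\partial\psi_1(0)=\{0\}$.

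Let $Q\subset\operatorname{int}K^*$ be a closed ball about $w_1$. By the upper semicontinuity of $\partial\psi_1$, we have $w_1-\partial\psi_1(s)\subset Q$ for small $s$. Hence $s+\tilde v(s)\in E^p(A)$.

Conversely, let $z=s+v\in E(A)$ be close to $0$. Each $w_i$ is interior, relative to $V$, to a simplex with vertices in $N(0)$. The projection of $N(z)$ onto $V$ is convex and contains points close to these vertices, so it contains $w_i$. Therefore $v$ attains the infimum $\psi_i(s)$ for every $i$, that is, $v=v(s)$. In particular $\tilde v(s)=v(s)$ for small $s$. This proves (2.1) and (2.2). The last assertion holds because $v(\cdot)$ is locally Lipschitz and directionally differentiable. ∎

To apply Lemma 2.3 we need generic efficient points to be properly efficient. The next lemma reduces that question to a face of $K$.

**Lemma 2.4.** *Let $z^0\in E(A)$, and let $F$ be the smallest face of $K^*$ containing $N(z^0)$. Suppose that $z\mapsto N(z)\cap F$ is lower semicontinuous at $z^0$ relative to $E(A)$. Put $L=F^\perp$ and $G=K\cap L$, and let $\pi$ be the orthogonal projection onto $\operatorname{span}F$. Regard $A_z=A\cap(z+L)$, after translation, as a subset of $L$ ordered by $G$.*

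*Then $G$ is a face of $K$. Moreover, for every sufficiently small open ball $B$ about $z^0$, the set $O=E(A)\cap B$ has the following properties:*

(i) *$O\cap(z+L)=E(A_z)\cap B$ for all $z\in O$;*

(ii) *$E^p(A_z)\cap B\subset E^p(A)$ for all $z\in O$;*

(iii) *$\pi:O\to\pi(O)$ is an open map.*

*Proof.* Take $b\in\operatorname{ri}N(z^0)$, so that $b\in\operatorname{ri}F$. After scaling $b$, the closed ball of radius $3$ about $b$ in $\operatorname{span}F$ lies in $F\subset K^*$. Consequently
$$\langle b',c\rangle\ge\|\pi c\|\quad\text{for } c\in K,\ b'\in\operatorname{span}F,\ \|b'-b\|\le2. \tag{2.3}$$
In particular, $G=K\cap b^\perp$ is a face of $K$.

If $B$ is small, each $z\in O$ has a weight $b_z\in N(z)\cap F$ with $\|b_z-b\|\le1/4$. We claim that, for small $B$, also
$$\operatorname{dist}\Big(b+\frac{\pi(z-z')}{\|\pi(z-z')\|},\,N(z)\Big)>\frac12\quad\text{for } z,z'\in O,\ \pi z\ne\pi z'. \tag{2.4}$$
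Suppose that (2.4) fails along sequences $z^k,z'^k\to z^0$. We may assume that the unit vectors $v^k$ appearing in it converge to some $v$. Any $w\in N(z^0)$ is a limit both of weights $w^k\in N(z^k)\cap F$ and of weights $w'^k\in N(z'^k)\cap F$. Since $\langle w^k,v^k\rangle\le0\le\langle w'^k,v^k\rangle$, we get $v\perp N(z^0)$. On the other hand, $N$ has closed graph, so $\|b+v-w\|\le1/2$ for some $w\in N(z^0)$. This contradicts $\langle b+v-w,v\rangle=1$ and proves (2.4).

For (i), let $z\in O$, $z'\in E(A_z)$, and $z'-c\in A$ with $c\in K$. By (2.3),
$$0\le\langle b_z,z'-c-z\rangle=-\langle b_z,c\rangle\le-\|\pi c\|.$$
So $c\in G$, and hence $c=0$. Thus $z'\in E(A)$. The opposite inclusion is immediate.

We prove (ii) and (iii) together by a penalization. Let $z\in O$ satisfy $z\in E^p(A_z)$, and let $z^k\in O$ satisfy $\pi z^k\to\pi z$. Fix $r>0$ such that the closed ball of radius $r$ about $z$ lies in $B$. Choose $g\in L$ which is minimized on $A_z$ at $z$ and satisfies $\langle g,c\rangle\ge2\|c\|$ on $G$. Put
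$$\gamma(a)=\langle g,a-z\rangle+\|a-z\|,$$
so that $\gamma(a)\ge\|a-z\|$ on $A_z$. Choose $\varepsilon>0$ so small that $\varepsilon(\|g\|+1)\le1/4$ and
$$\|\pi c\|+\varepsilon(\langle g,c\rangle-1)>0\quad\text{for } c\in K,\ \|c\|=1, \tag{2.5}$$
$$\|\pi(a-z)\|+\varepsilon\gamma(a)>0\quad\text{for } a\in A,\ \|a-z\|=r. \tag{2.6}$$
This is possible by compactness: in each line the coefficient of $\varepsilon$ is positive wherever the first term vanishes.

Consider the convex functions
$$\varphi_k(a)=\langle b_{z^k},a-z^k\rangle+\|\pi(a-z^k)\|+\varepsilon\gamma(a).$$
The first term is nonnegative on $A$ and depends only on $\pi(a-z^k)$. Hence $\varphi_k(z)\to0$, whereas on the set in (2.6) the $\varphi_k$ have a common positive lower bound for large $k$. By convexity, for large $k$ the function $\varphi_k$ attains its minimum over $A$ at a point $a^k$ with $\|a^k-z\|<r$. By the optimality condition, $a^k$ minimizes on $A$ a functional
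$$w=b_{z^k}+v+\varepsilon(g+e),\qquad v\in\operatorname{span}F,\quad\|v\|\le1,\quad\|e\|\le1.$$
Here $v=\pi(a^k-z^k)/\|\pi(a^k-z^k)\|$ if $\pi a^k\ne\pi z^k$.

By (2.3) and (2.5), $w\in\operatorname{int}K^*$. Thus $a^k\in E^p(A)\cap B\subset O$ and $w\in N(a^k)$. Since $\|w-b-v\|\le1/2$, inequality (2.4) forces $\pi a^k=\pi z^k$.

For the constant sequence $z^k=z$ we obtain
$$\varepsilon\|a^k-z\|\le\varphi_k(a^k)\le\varphi_k(z)=0,$$
so $z\in E^p(A)$. In view of (i), this proves (ii).

For arbitrary $z^k$ and arbitrarily small $r$, the argument shows that $\pi$ maps every neighborhood of $z$ in $O$ onto a neighborhood of $\pi z$ in $\pi(O)$. By (i) and Lemma 2.1(ii), the points $z$ considered here are dense in every fiber of $\pi|_O$. This proves (iii). ∎

## 3. Proto-differentiability for Cones of Countable Type

We first strengthen the density statement of Lemma 2.1(ii).

**Theorem 3.1.** *Let $A$ be a closed convex subset of a Euclidean space $X$, ordered by a closed convex pointed cone $K$ of countable type. Then $E^p(A)$ contains a relatively open dense subset of $E(A)$.*

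*Proof.* If $K=\{0\}$, then $E^p(A)=A$. Assume $K\ne\{0\}$ and use induction on $\dim X$. Write $E^p(A)=\bigcup_i P_i$ with $P_i$ closed. If the assertion fails, there is a nonempty relatively open set $O_0\subset E(A)$ in which every $P_i$ is nowhere dense.

The cone $K^*$ has countably many faces. By Lemmas 2.1(iv) and 2.2, there is $z^0\in O_0$ at which $N(\cdot)\cap F$ is lower semicontinuous relative to $E(A)$ for every face $F$ of $K^*$. Apply Lemma 2.4 at $z^0$, with $O\subset O_0$. Taking limits of unit weights in Lemma 2.1(ii) gives $N(z^0)\ne\{0\}$, so $\dim L<\dim X$. The face $G$ is of countable type. Therefore the induction hypothesis applies to each $A_z$.

We finish with an argument of Kuratowski–Ulam type. Let $\{O_l\}_{l\ge1}$ be a countable base of $O$, and put
$$Y_{il}=\pi(O_l)\setminus\pi(O_l\setminus P_i).$$
The set $\pi(O_l\setminus P_i)$ is open in $\pi(O)$ by Lemma 2.4(iii), and dense in $\pi(O_l)$ by continuity. Hence $Y_{il}$ is nowhere dense in $\pi(O)$. As $\pi|_O$ is continuous and open, the preimage of $Y_{il}$ is nowhere dense in $O$. So there is $z\in O$ such that $\pi z$ lies in no $Y_{il}$.

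By induction and Lemma 2.4(i), (ii), a nonempty relatively open subset of $O\cap(z+L)$ is covered by the closed sets $P_i$. By Baire's theorem, $\emptyset\ne O_l\cap(z+L)\subset P_i$ for some $i$ and $l$. This means that $\pi z\in Y_{il}$, a contradiction. ∎

**Theorem 3.2.** *Assume that*

(i) *$(P_u)$ is a convex problem;*

(ii) *$C$ is of countable type.*

*Then there is a relatively open dense set $\mathcal R\subset\mathcal E$ such that $E(\cdot)$ is semi-differentiable, and hence proto-differentiable, at every $(\hat u,\hat y)\in\mathcal R$. Moreover,*
$$E'_{\hat u,\hat y}(\zeta)=E\big(D\Lambda(\hat u,\hat y)(\zeta)\big)\quad\forall\zeta\in\mathbb R^d. \tag{3.1}$$
*Near each point of $\mathcal R$, the set $\mathcal E$ is, in suitable linear coordinates, the graph of a map with convex components.*

*Proof.* Let $A=\operatorname{cl}\operatorname{gph}(\Lambda+C)$ and $K=\{0\}\times C$. Then $A$ is closed and convex, and $K$ is of countable type. For $u\in U$, the fiber $A(u)$ equals $\Lambda(u)+C$ by [16, Corollary 6.5.1 and Theorem 6.8]. Hence $\mathcal E=E(A)\cap(U\times\mathbb R^n)$.

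By Theorem 3.1 and Lemma 2.2, the points to which Lemma 2.3 applies are dense in $\mathcal E$. Let $\mathcal R$ be the union of their open chart neighborhoods in $\mathcal E$. The last assertion is then (2.1). Condition (2.2) provides a uniformity of the kind used in [12], and we deduce semi-differentiability from it.

Fix $\hat z=(\hat u,\hat y)\in\mathcal R$. Put $T=T_A(\hat z)$ and $T(\zeta)=\{\eta:(\zeta,\eta)\in T\}$. The multifunction $A(\cdot)$ is proto-differentiable by convexity. It has the Aubin property at $\hat z$ by the Robinson–Ursescu theorem, since $\hat u\in U$. These two properties imply semi-differentiability [18, Proposition 9.50]. Thus, for any $t^k\to0^+$ and $\zeta^k\to\zeta$,
$$A_k:=\frac{A(\hat u+t^k\zeta^k)-\hat y}{t^k}\longrightarrow T(\zeta).$$
For large $k$ we have $E(A_k)=(E(\hat u+t^k\zeta^k)-\hat y)/t^k$. Lemma 2.1(i) gives $E(T(\zeta))\subset\liminf E(A_k)$.

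Conversely, suppose that $\eta^k\in E(A_k)$ tends to $\eta$ along a subsequence. Then $\eta\in T(\zeta)$. Put $z^k=\hat z+t^k(\zeta^k,\eta^k)$. By (2.2) there are $w^k\in N(z^k)\cap Q$, and we may assume that $w^k\to w\in N(\hat z)\cap Q$. From $\langle w^k,\hat z-z^k\rangle\ge0$ we get $\langle w,(\zeta,\eta)\rangle\le0$, whereas $w$ is nonnegative on $T$. So $(\zeta,\eta)$ minimizes $w\in\operatorname{int}K^*$ on $T$, and $\eta\in E(T(\zeta))$.

Therefore $E(\cdot)$ is semi-differentiable at $\hat z$, with derivative $E(T(\zeta))$. Since $0\in E^p(T)$, Lemma 2.1(iii) yields
$$E(T(\zeta))\subset D\Lambda(\hat u,\hat y)(\zeta)\subset T(\zeta)\subset E(T(\zeta))+C,$$
and (3.1) follows. ∎

In [8, Theorem 3.1], differentiability passes from $E(\cdot)$ to $S(\cdot)$ under strict monotonicity of $\nabla_xf$, which requires $m=n$. On a dense set of points, strong convexity serves the same purpose for all $m$ and $n$.

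**Theorem 3.3.** *In addition to the assumptions of Theorem 3.2, let $(u,x)\mapsto f(u,x)-\|x\|^2c$ be $C$-convex for some $c\in C\setminus\{0\}$. Then $S(\cdot)$ is semi-differentiable on a dense subset of $\operatorname{gph}S\cap(U\times\mathbb R^m)$.*

*Proof.* Keep the notation of the preceding proof. If $z=(u,f(u,x))$ and $z'=(u',f(u',x'))$ with $x\in\Gamma(u)$ and $x'\in\Gamma(u')$, then
$$\tfrac12(z+z')-\tfrac14\|x-x'\|^2(0,c)\in A. \tag{3.2}$$
So each $z\in\mathcal E$ is attained by a unique feasible point $x(z)$. This point depends continuously on $z$. Indeed, if $z^k\to z$ in $\mathcal E$ and $\|x(z^k)-x(z)\|\ge\delta>0$, then (3.2) and $A+K=A$ give $z-\frac14\delta^2(0,c)\in A$, contrary to efficiency. It therefore suffices to prove semi-differentiability for almost every $s$ in each chart (2.1).

Put $\chi(s)=x(z(s))$. By Alexandrov's theorem [18, Theorem 13.51], $\psi_1$ has a second-order expansion at almost every $s$. At such a point, apply $w=w_1-\nabla\psi_1(s)\in N(z(s))\cap Q$ to (3.2). This gives
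$$\tfrac12\langle w,(0,c)\rangle\,\|\chi(s')-\chi(s)\|^2\le\psi_1(s')-\psi_1(s)-\langle\nabla\psi_1(s),s'-s\rangle=O(\|s'-s\|^2).$$
By Stepanov's theorem [4, 3.1.9], a map is differentiable at almost every point where its difference quotients are locally bounded. Hence $\chi$ is differentiable almost everywhere.

Let $s$ be a point of differentiability, $z(s)=(\hat u,\hat y)$ and $\hat x=\chi(s)$. Let $\rho$ be the orthogonal projection onto $V^\perp$, and let $t^k\to0^+$ and $\zeta^k\to\zeta$. For bounded $\eta^k$ and large $k$, an efficient value $\hat y+t^k\eta^k$ at the parameter $\hat u+t^k\zeta^k$ is attained exactly at $\chi(s+t^k\rho(\zeta^k,\eta^k))$. Conversely, bounded difference quotients of solutions give bounded $\eta^k$, because $f$ is locally Lipschitz. Theorem 3.2 now shows that
$$\frac{S(\hat u+t^k\zeta^k)-\hat x}{t^k}\longrightarrow\{\nabla\chi(s)\rho(\zeta,\eta):\eta\in E'_{\hat u,\hat y}(\zeta)\}.\qquad∎$$

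## 4. Nowhere Proto-differentiable Efficient Frontier Maps

We now show that the condition on $C$ in Theorem 3.2 is needed even to guarantee a single point of proto-differentiability. We bend a convex function along disjoint hyperplane sections of a base of a dual cone, so that its subgradients form a tree. For the Lorentz cone, this correspondence between disjoint sections and trees is familiar from the geometry of flat spacetimes [3, 14]. Here we carry it out for any base with uncountably many extreme points, and choose the scales so that approximability fails at every point of the closed tree.

**Lemma 4.1.** *Let $W\subset\mathbb R^q$ be a compact convex set with nonempty interior and uncountably many extreme points. Then there is a continuous convex function $h:W\to\mathbb R$ such that $\Delta=\operatorname{cl}\partial h(\operatorname{int}W)$ is compact and is approximable at none of its points.*

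*Proof.* **Step 1. Small caps.** The extreme points that are condensation points of the set of extreme points form a nonempty set without isolated points. Among its nonempty relatively open subsets, choose one, $Z$, whose affine hull has least dimension. An affine function that is nonconstant on $Z$ is nonconstant on every nonempty relatively open subset of $Z$. By continuity, it takes infinitely many values on each such subset.

Call an affine function $\ell$ *admissible* if it takes both signs on $W$, vanishes at a point of $Z$, and is nonconstant on $Z$. Its *cut* is $H_\ell=W\cap\{\ell=0\}$, and its *cap* is $W\cap\{\ell\ge0\}$.

Every open neighborhood $O$ of a point $x\in Z$ contains the cap of an admissible function. To see this, shrink $O$ so that $W\not\subset O$. The extreme point $x$ lies outside the compact set $\operatorname{conv}(W\setminus O)$. So some affine $\lambda_0$ is positive at $x$ and negative on $W\setminus O$. After a small perturbation, $\lambda_0$ is nonconstant on $Z$. There are then $x',x''\in Z$ with $0<\lambda_0(x')<\lambda_0(x'')$, and $\lambda_0-\lambda_0(x')$ is as required.

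**Step 2. Finite trees.** Consider a nonempty finite set $\mathcal L$ of admissible functions with pairwise disjoint cuts. Its *cells* are the components of $W\setminus\bigcup H_\ell$. Each cell is determined by the signs of the functions $\ell$ on it. Call $\mathcal L$ a *configuration* if the closure of each cell meets at most three cuts.

For a configuration, put $h_{\mathcal L}=\sum_{\ell\in\mathcal L}\max\{\ell,0\}$ on $\mathbb R^q$. On $H_\ell$ the other functions have constant nonzero signs. So $\partial h_{\mathcal L}$ equals a fixed segment $I_\ell$ there, a translate of $[0,\nabla\ell]$. We call $I_\ell$ an *edge*. The gradient on a cell belongs to the edge of any adjacent cut. Hence
$$\partial h_{\mathcal L}(W)=\bigcup_{\ell\in\mathcal L}I_\ell .$$

No point $p$ lies on four edges. Otherwise $h_{\mathcal L}-\langle p,\cdot\rangle$ attains its minimum at all points of four cuts, so $h_{\mathcal L}$ is affine on their convex hull $R$. Each convex summand $\max\{\ell,0\}$ is then affine on $R$. The set $R$ has nonempty interior, on which no $\ell$ can vanish. Thus $\operatorname{int}R$ lies in one cell, whose closure meets four cuts. This is impossible.

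**Step 3. Refinement.** Let $\mathcal L$ be a configuration and $M\ge6$ an integer. Take $\varepsilon>0$ so small that the *slabs* $\Sigma_\ell=W\cap\{|\ell|\le\varepsilon\}$ are pairwise disjoint and each $\ell$ takes values beyond both $\varepsilon$ and $-\varepsilon$ on $W$.

For each $\ell\in\mathcal L$, choose points $x_1,x_1',x_2,\dots,x'_{M-1},x_M$ of $Z$ along which $\ell$ increases strictly, with values in $(-\varepsilon,\varepsilon)$. Put
$$\ell_i=\frac{\ell-\ell(x_i)}{M}\qquad(1\le i\le M).$$
For $i<M$, Step 1 applied at $x_i'$ gives an admissible $\lambda_i$ whose cap lies in the layer $\{\ell(x_i)<\ell<\ell(x_{i+1})\}$. Scale it so that $\|\nabla\lambda_i\|=\|\nabla\ell\|/(4M)$. Let $\mathcal L'$ consist of all the functions $\ell_i$ and $\lambda_i$, for all $\ell\in\mathcal L$. They are admissible and have pairwise disjoint cuts.

We check that $\mathcal L'$ is a configuration. Each layer contains two cells, adjacent to one cut and to three cuts respectively. On any other cell, each $\ell\in\mathcal L$ satisfies either $\ell<\ell(x_1)$ or $\ell>\ell(x_M)$. Record this as $\sigma_\ell=-$ or $\sigma_\ell=+$. The closure of such a cell meets at most one new cut in each slab. If it meets one in $\Sigma_\ell$, then every $\ell'\in\mathcal L\setminus\{\ell\}$ has sign $\sigma_{\ell'}$ on $\Sigma_\ell$. So $H_\ell$ is adjacent to the old cell with sign pattern $\sigma$, which happens for at most three $\ell$.

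On $W\setminus\Sigma_\ell$, the function $\sum_i\max\{\ell_i,0\}+\sum_i\max\{\lambda_i,0\}$ has the same gradient as $\max\{\ell,0\}$. It follows that the edges $I_{\ell_i}$ divide $I_\ell$ into $M$ equal parts. The edge $I_{\lambda_i}$ starts at the $i$-th division point and has length $|I_\ell|/(4M)$. We call it a *tooth*. Since the caps of the functions $\lambda_i$ are disjoint,
$$\sup_W|h_{\mathcal L'}-h_{\mathcal L}|\le\varepsilon\operatorname{card}\mathcal L+\frac{\operatorname{diam}W}{M}\max_{\ell\in\mathcal L}\|\nabla\ell\|. \tag{4.1}$$

**Step 4. Iteration.** Let $\mathcal L_1$ consist of one admissible function. Obtain $\mathcal L_{k+1}$ from $\mathcal L_k$ by Step 3, with parameters $M_k$ and $\varepsilon_k$ chosen below. Write $h_k=h_{\mathcal L_k}$ and $\Delta_k=\partial h_k(W)$, so that $\Delta_k\subset\Delta_{k+1}$.

When a function $\ell$ first appears, fix $\beta_\ell>0$ and $w^\pm_\ell\in\operatorname{int}W$ with $\ell(w_\ell^\pm)=\pm2\beta_\ell$. The *copies* of $\ell$ are $\ell$ itself, the $\ell_i$, the $(\ell_i)_j$, and so on.

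At stage $k$, choose $r_k\in(0,1/k]$ no larger than the shortest edge of $\Delta_k$, and so small that every ball of radius $r_k$ meets at most three edges of $\Delta_k$. Step 2 and compactness allow this. Then take $M_k$ large and $\varepsilon_k$ small enough that:

(a) all edges of $\Delta_{k+1}$ have length at most $r_k/(4k)$;

(b) $|h_{k+1}-h_k|\le2^{-k}$ on $W$;

(c) for every $\ell\in\mathcal L_1\cup\dots\cup\mathcal L_k$, the slab of each copy of $\ell$ in $\mathcal L_k$ lies in $\{|\ell|<\beta_\ell\}$.

Condition (b) can be met by (4.1). Condition (c) can be met because, by induction, the cuts of these copies already lie in that open set.

By (b), $h_k$ converges uniformly on $W$ to a continuous convex function $h$. Put $\Delta=\operatorname{cl}\bigcup_k\Delta_k$. From (a) we get $r_{k+1}\le r_k/4$ and
$$\operatorname{dist}(p,\Delta_k)\le\sum_{i\ge k}\frac{r_i}{4i}\le\frac{r_k}{k}\qquad\forall p\in\Delta. \tag{4.2}$$
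In particular, $\Delta$ is compact.

We show that $\Delta=\operatorname{cl}\partial h(\operatorname{int}W)$. By (c), the segment $[w_\ell^-,w_\ell^+]\subset\operatorname{int}W$ meets the cut of every copy of $\ell$. So $I_\ell\subset\partial h_k([w^-_\ell,w^+_\ell])$ for all large $k$. Passing to the limit in the subgradient inequality gives $I_\ell\subset\partial h(\operatorname{int}W)$. Conversely, let $p\in\partial h(w)$ with $w\in\operatorname{int}W$. The minimizers $w^k$ of $h_k-\langle p,\cdot\rangle+\|\cdot-w\|^2$ on $W$ tend to $w$. Hence $p-2(w^k-w)\in\Delta_k$ for large $k$, and $p\in\Delta$.

Condition (c) also controls angles. Let $\lambda$ define a tooth created by refining a copy of $\ell$. Let $e$ and $\nu$ be the unit vectors along $\nabla\ell$ and $\nabla\lambda$, and take $x\in H_\lambda$. Then $|\ell(x)|<\beta_\ell$ and $\lambda(w_\ell^\pm)<0$, so $\langle\pm e-\nu,w^\pm_\ell-x\rangle>\beta_\ell/\|\nabla\ell\|$. Therefore
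$$\|\nu\mp e\|\ge\frac{\beta_\ell}{\|\nabla\ell\|\operatorname{diam}W}. \tag{4.3}$$

**Step 5. The adjacent cone lies in three lines.** Fix $p\in\Delta$ and put $t^k=r_k/\sqrt k$. The part of $\Delta_k$ within distance $r_k$ of $p$ lies in three lines. Translate these lines by $-p$ and divide by $t^k$. Along a subsequence, each of them converges to a line or escapes to infinity.

Let $\xi\in T^b_\Delta(p)$. By (4.2), there are $p^k\in\Delta_k$ with $(p^k-p)/t^k\to\xi$. For large $k$ we have $\|p^k-p\|<r_k$. Hence $\xi$ lies on one of the limit lines.

**Step 6. The contingent cone contains a planar sector.** It suffices to find in the cone $T_\Delta(p)$ a segment with linearly independent endpoints.

Suppose first that $p\in I_\ell$ for some $\ell$, and let $e=\nabla\ell/\|\nabla\ell\|$. For all large $k$, the point $p$ lies on the edge $I$ of a copy of $\ell$ in $\mathcal L_k$. Put $t^k=|I|/M_k$, so that $t^k\to0$. Since $M_k\ge6$, some tooth on $I$ starts at a distance between $t^k$ and $2t^k$ from $p$. Its length is $t^k/4$. Rescaling and passing to a subsequence, we obtain
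$$[\alpha e,\ \alpha e+\nu/4]\subset T_\Delta(p),\qquad1\le|\alpha|\le2,$$
where $\nu$ is a unit vector. By (4.3), $\nu\ne\pm e$.

Suppose next that $p$ lies in no $\Delta_k$. The distances $\operatorname{dist}(p,\Delta_k)$ are positive and tend to zero, so they decrease strictly for infinitely many $k$. For such $k$, a nearest point of $\Delta_{k+1}$ to $p$ lies on a tooth $J$, attached at a division point $a$ of an edge $I$ of $\Delta_k$. By (4.2),
$$\|p-a\|\le|J|+r_{k+1}\le2|J|.$$
The edge $I$ extends at least $4|J|$ on each side of $a$. Let $p'$ be the orthogonal projection of $p$ onto the line of $I$, and put $t^k=\|p-p'\|$. Then $p'\in I$ and $0<t^k\le2|J|$. Also, $I$ contains a segment of length $t^k$ starting at $p'$. Rescaling and passing to a subsequence, we obtain $[e',e'+e]\subset T_\Delta(p)$ for two orthogonal unit vectors $e$ and $e'$.

Steps 5 and 6 give $T^b_\Delta(p)\ne T_\Delta(p)$ for every $p\in\Delta$. ∎

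**Theorem 4.1.** *Assume that $C$ is not of countable type. Then there is a nonempty compact convex set $\Omega\subset\mathbb R^n$ such that, for the convex problem with $f(u,x)=x$ and $\Gamma(u)=\Omega$:*

(i) *the maps $E(\cdot)$ and $S(\cdot)$ are proto-differentiable at no point of their graphs;*

(ii) *$DE(u,y)(\zeta)\ne E(D\Lambda(u,y)(\zeta))$ for every $(u,y)\in\operatorname{gph}E$ and every $\zeta$;*

(iii) *$E^p(\Omega)$ is meagre in $E(\Omega)$.*

*Proof.* Let $G$ be a face of $C$ whose dual has uncountably many faces. Since $C\cap\operatorname{span}G=G$, a subset of $\operatorname{span}G$ has the same efficient points for $C$ as for $G$. We construct $\Omega$ in this subspace, ordered by $G$.

Here $G$ is solid and pointed. We may therefore identify the subspace linearly with $\mathbb R^q\times\mathbb R$ so that $G^*$ is generated by $\{(-w,1):w\in W\}$, where $W$ satisfies the assumptions of Lemma 4.1. Take $h$ and $\Delta$ from that lemma. The conjugate
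$$h^*(p)=\max_{w\in W}\,(\langle w,p\rangle-h(w))$$
is convex and Lipschitz. Let $A$ be its epigraph.

A point $(p,r)$ minimizes $(-w,1)$ on $A$ exactly when $r=h^*(p)$ and $p\in\partial h(w)$. By Lemma 2.1(ii),
$$\operatorname{cl}E(A)=\operatorname{cl}E^p(A)=\{(p,h^*(p)):p\in\Delta\}=:\Theta .$$
The set $\Omega=\operatorname{conv}\Theta$ is compact. By Lemma 2.1(iii), $E(A)\subset\Omega\subset A\subset E(A)+G$. Hence $E(\Omega)=E(A)$.

As $h^*$ is Lipschitz, every vector of $T_\Delta(p)$ is the first component of a vector of $T_\Theta(p,h^*(p))$. Adjacent vectors of $\Theta$ project to adjacent vectors of $\Delta$. So approximability of $\Theta$ at $(p,h^*(p))$ would imply that of $\Delta$ at $p$. Tangent cones are unchanged by taking the closure of a set. Thus $E(\Omega)$ is nowhere approximable. Since $\operatorname{gph}E=\operatorname{gph}S=\mathbb R^d\times E(\Omega)$, this proves (i).

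Lemma 2.1(i), applied to $(\Omega-y)/t^k$, gives
$$E(D\Lambda(u,y)(\zeta))=E(T_\Omega(y))\subset T^b_{E(\Omega)}(y)\subsetneq T_{E(\Omega)}(y)=DE(u,y)(\zeta),$$
which proves (ii).

If (iii) failed, Lemma 2.2 would provide a point to which Lemma 2.3 applies, for the set $\Omega\subset\mathbb R^n$ and the cone $C$. Then $E(\Omega)$ would be approximable at that point, a contradiction. ∎

This problem meets every hypothesis of [8, Theorem 3.2] except normal efficiency. In particular, the radial derivative condition there holds because the value determines the decision through the identity map.

We can now state the answer to the question of Section 1.

**Theorem 4.2.** *Let $C\neq\{0\}$ be a closed convex pointed cone in $\mathbb R^n$, and let $d\ge1$. The following statements are equivalent, where convex problems are understood as in Definition 2.1 and may have any number of variables:*

(i) *the dual of every face of $C$ has at most countably many faces;*

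(ii) *for every convex problem, $E(\cdot)$ is semi-differentiable and satisfies (1.1) on a relatively open dense subset of $\mathcal E$;*

(iii) *for every convex problem with $\mathcal E\ne\emptyset$, the map $E(\cdot)$ is proto-differentiable at some point of $\mathcal E$;*

(iv) *for every convex problem with $\mathcal E\ne\emptyset$, formula (1.1) holds at some point of $\mathcal E$;*

(v) *for every nonempty compact convex $\Omega\subset\mathbb R^n$, the set $E^p(\Omega)$ is not meagre in $E(\Omega)$.*

*Proof.* By Theorems 3.1 and 3.2, (i) implies (ii) and (v). Statement (ii) implies (iii) and (iv). If (i) fails, then (iii), (iv) and (v) all fail by Theorem 4.1. ∎
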